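# Christoffel Functions of Moment-Determinate Positive Densities and the Law of Functionals of Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a probability distribution be determined by its moments and have a density $f$ that is positive almost everywhere on its support, which is an interval. We prove that its Christoffel function $\lambda_n$, an explicit function of the first $2n$ moments, converges to $f$ in $L^1$ after it is weighted and normalized. The weight is $1$ on the real line and $x^{-1/2}$ on the positive half-line. No regularity of the density or of its tails is needed. The proof extends to unbounded supports the Erdős–Turán theorem on zeros and, where $\log f$ is locally integrable, the Máté–Nevai–Totik theorem. We also find the exact asymptotics of the largest Wasserstein distance between the distribution and a law with the same first $2n$ moments. The results apply to the mean and to the variance of a Dirichlet process with any non-degenerate parameter, provided that the functional is determined by its moments.

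**Mathematics Subject Classification:** 44A60, 42C05, 62E17, 62F15

**Keywords:** Christoffel function, Dirichlet process variance, Martin function, Truncated moment problem, Wasserstein distance

## 1 Introduction

This paper is about recovering a distribution from its moments when little else is known about it. Our starting point is the work of Epifani, Guglielmi and Melilli [11] on the variance $V_\alpha$ of a Dirichlet process with parameter $\alpha$. The moments of $V_\alpha$, prior or posterior, follow from those of $\alpha$ by a simple recursion, and its support is known. Its density is in general available only through integral representations; see [4], [10], [23] and, recently, [6].

Three approximation schemes are compared in [11]. Orthogonal expansions require an integrability condition on the unknown density and may take negative values. Maximum entropy densities need not exist on a half-line. Moment-matching mixtures are only known to converge in distribution. Two questions are thus left open. Is there a procedure that recovers the density from the moments and the support alone, whenever the moments identify the law? And how large can the error of a moment-matching approximation be? The second question is also the subject of [20] and [29].

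Both answers come from a function that enters [11] and [20] only as an error bound. Let $H_n$ be the Hankel matrix of the moments of order at most $2n$ of a law $\mu$, and put

$$K_n(z)=\sum_{j,k=0}^n (H_n^{-1})_{jk}\,z^j\bar z^k\quad(z\in\mathbb C),\qquad \lambda_n(x)=\frac1{K_n(x)}\quad(x\in\mathbb R).$$

The *Christoffel function* $\lambda_n$ bounds the difference between any two distribution functions with these moments. Suppose that $\mu$ is determined by its moments and has a density $f$, positive almost everywhere on its support. We prove that, in $L^1$,

$$f=\lim_{n\to\infty}\frac{\lambda_n}{\int_{\mathbb R}\lambda_n}\quad\text{if the support is }\mathbb R,\qquad f=\lim_{n\to\infty}\frac{x^{-1/2}\lambda_n}{\int_0^\infty x^{-1/2}\lambda_n}\quad\text{if it is }[0,\infty).$$

Under the same assumptions, the largest Wasserstein distance between $\mu$ and a law with the same first $2n$ moments is asymptotic, in the two cases, to

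$$\frac{\pi}{2\log K_n(i)}\qquad\text{and}\qquad \frac{\pi\int\sqrt x\,d\mu}{\sqrt2\,\log K_n(i)} .$$

The mean and the variance of a Dirichlet process with non-degenerate parameter always have the required positivity. For them, determinacy is the only hypothesis.

For compact supports the behaviour of $\lambda_n$ is classical. Erdős and Turán [12] found the distribution of the zeros of the orthogonal polynomials when $f>0$ almost everywhere on an interval. Máté, Nevai and Totik [21] found the almost everywhere limit of $n\lambda_n$ under a local Szegő condition, Totik [30] treated general compact sets, and Simon [26] proved an $L^1$ version. Such asymptotics are used to approximate densities in [13] and [16].

For unbounded supports, the corresponding theorems known to us need regularity at infinity. Levin and Lubinsky [17], [18] treat weights $e^{-Q}$, with $Q$ smooth, convex and regularly growing, and their mild perturbations. Świderski and Trojan [27] assume regularity of the recurrence coefficients. Hypotheses of this kind are hard to check for a law whose density is unknown. Eichinger, Lukić and Simanek [9] prove bulk universality for general determinate measures, but at the implicit scale $\lambda_n(x)/f(x)$, whose dependence on $n$ and $x$ is what we need to find.

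We dispense with regularity at infinity by normalizing with $\log K_n(i)$ in place of the degree. This quantity diverges exactly when $\mu$ is determinate. Under the positivity assumption, the ratio $\log K_n(z)/\log K_n(i)$ then converges to the Martin function of the support, whatever the tails are. Martin functions have a similar role for continuum Schrödinger operators in [7] and [8], where the normalization is the length of the interval.

The paper is organized as follows. Section 2 collects the classical facts that we use. Section 3 gives the asymptotics of $K_n$ and $\lambda_n$, for supports more general than intervals. The inversion formula is proved in Section 4 and the worst-case error is found in Section 5. Section 6 deals with Dirichlet functionals, Section 7 works out two examples from [11], and Section 8 contains some comments.

## 2 Background on moments and Martin functions

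Throughout, $\mu$ is a probability measure on $\mathbb R$ with all moments finite and infinite support $S$. We write $S^\circ$ for the interior of $S$, $f$ for the density of the absolutely continuous part of $\mu$, and $F_\nu$ for the distribution function of a measure $\nu$. If $p_0,p_1,\dots$ are the orthonormal polynomials of $\mu$, then

$$K_n(z)=\sum_{k=0}^n|p_k(z)|^2=\max\Big\{|p(z)|^2:\ \deg p\le n,\ \int|p|^2d\mu\le1\Big\},\tag{1}$$

the maximum being over complex polynomials. We call a maximizer *extremal at $z$*. Clearly $K_n\ge1$. Since the $p_k$ have real zeros, $K_n(x+iy)$ is even in $y$ and nondecreasing in $|y|$. Put

$$\ell_n=\tfrac12\log K_n(i),$$

and let $\mathcal M_n$ be the class of probability measures on $\mathbb R$ having the same first $2n$ moments as $\mu$. The measure $\mu$ is *determinate* if no other probability measure on $\mathbb R$ has all its moments.

**Proposition 2.1**

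(a) *$\mu$ is determinate if and only if $\ell_n\to\infty$.*

(b) *The zeros $x_0,\dots,x_n$ of $p_{n+1}$ are real and simple. They lie in the convex hull of $S$, and each component of $\mathbb R\setminus S$ contains at most one of them. The Gauss measure $G_n=\sum_j\lambda_n(x_j)\delta_{x_j}$ belongs to $\mathcal M_n$.*

(c) *If $\nu\in\mathcal M_n$, then $|F_\nu-F_\mu|\le\lambda_n$. If $p_n(x)\ne0$, some $\nu\in\mathcal M_n$ has $\nu(\{x\})=\lambda_n(x)$.*

For proofs see [1] and [28]. The next result is contained in [21] and [30].

**Proposition 2.2** *Let $\rho$ be a finite measure on $J=[m-r,m+r]$ whose absolutely continuous part has a density $g$ with $\log g\in L^1(J)$. Define $K_N(\rho;\cdot)$ as in (1). Then, for almost every $x\in J$,*

$$\lim_{N\to\infty}\frac{K_N(\rho;x)}N=\frac1{\pi g(x)\sqrt{r^2-(x-m)^2}} .$$

*This holds at every interior point if $\rho$ is absolutely continuous and $g$ is continuous and positive.*

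Our basic assumption, which allows $\mu$ to have a singular part, is the following.

**(A)** *$\mu$ is determinate, $S$ is a locally finite union of disjoint non-degenerate closed intervals, and $f>0$ almost everywhere on $S$.*

For such a set $S$ there is exactly one continuous function $M$ on $\mathbb C$ that vanishes on $S$, is positive and harmonic off $S$, and satisfies $M(\bar z)=M(z)$ and $M(i)=1$. See [2], Theorems 2 and 3, or [3], Section 1. It is the symmetric *Martin function* of $S$; for compact $S$ it is a multiple of the Green function with pole at infinity. By reflection and Hopf's lemma, the limit

$$\omega(x)=\lim_{y\downarrow0}\frac{M(x+iy)}{\pi y}\tag{2}$$

exists locally uniformly on $S^\circ$ and is continuous and positive there. We set $\omega=0$ elsewhere. Then $M$ is subharmonic and $\Delta M=2\pi\omega(x)\,dx$. The main cases are

$$S=\mathbb R:\quad M(z)=|\mathrm{Im}\,z|,\quad \omega=\frac1\pi;\qquad\quad S=[0,\infty):\quad M(z)=\sqrt2\,|\mathrm{Im}\sqrt z|,\quad \omega(x)=\frac1{\pi\sqrt{2x}} .$$

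For any interval $S$, the function $\omega$ is a constant multiple of

$$w(x)=\prod_e|x-e|^{-1/2},\qquad x\in S^\circ,\tag{3}$$

where $e$ runs over the finite endpoints of $S$.

For a finite signed measure $\sigma$ put $\hat\sigma(z)=\int(s-z)^{-1}\sigma(ds)$, and likewise for an integrable function. If $g$ is entire and has Gaussian decay in the strip $|\mathrm{Im}\,z|\le y$, Cauchy's formula and Fubini's theorem give

$$\Big|\int g\,d\sigma\Big|\le\frac1{2\pi}\sum_\pm\int_{\mathbb R}|g(t\pm iy)|\,|\hat\sigma(t\pm iy)|\,dt.\tag{4}$$

We shall often use $k_\tau(z)=(\sin\tau z)^2/(\tau z)^2$. It satisfies $|k_\tau(z)|\le e^{2\tau|\mathrm{Im}\,z|}$ and $\int_{\mathbb R}k_\tau=\pi/\tau$. The letter $C$ denotes constants that do not depend on $n$ or on $\nu\in\mathcal M_n$.

## 3 Some new results on Christoffel functions

We begin with four inequalities valid for every $\mu$. The first is a form of the classical bound on the Weyl disc, and the third corresponds to the comparison between kernel and zeros in [26].

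**Lemma 3.1** *Let $n\ge1$, $\nu\in\mathcal M_n$, $\eta=\nu-\mu$, $D=F_\nu-F_\mu$ and $z=t+iy$ with $y\ne0$. Then*

$$|\hat\eta(z)|\le\frac2{|y|K_n(z)},\tag{5}$$

$$|\hat D(z)|\le C\,\frac{1+\log K_n(z)}{|y|K_n(z)}\qquad\text{if }|y|\le1,\tag{6}$$

$$\Big|\int\frac{K_n(s)}{s-z}\,\mu(ds)-\sum_{j=0}^n\frac1{x_j-z}\Big|\le\frac2{|y|},\tag{7}$$

$$2K_n(t\pm i)\ge\exp\Big(\frac{2\ell_n}{4+t^2}\Big).\tag{8}$$

*Proof.* If $\deg P\le2n$, then $\eta$ annihilates the polynomial $(P(s)-P(z))/(s-z)$, so

$$P(z)\hat\eta(z)=\int\frac{P(s)}{s-z}\,\eta(ds).$$

Take $P=p^2$ with $p$ extremal at $z$. Since $\int|p|^2d(\nu+\mu)=2$, we get (5). Next take $\nu=G_n$ and $P=\sum_{k\le n}p_k^2$. Since $P=K_n$ on $\mathbb R$ and $|P(z)|\le K_n(z)$, (5) gives (7).

For (6), let $y>0$ and $K=K_n(z)$. Integration by parts shows that the derivative of $\hat D$ is $\hat\eta$, and $\hat D(t+ir)\to0$ as $r\to\infty$. For $r\ge y$ we have both $K_n(t+ir)\ge K$ and $K_n(t+ir)\ge|p_1(t+ir)|^2\ge r^2/C$. Hence

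$$|\hat D(z)|\le\int_y^{\sqrt K}\frac{2\,dr}{rK}+\int_{\sqrt K}^\infty\frac{2C\,dr}{r^3},$$

and (6) follows.

Finally, let $p$ be extremal at $i$. Write $1+|p|^2=|q|^2$ on $\mathbb R$, where $q$ has the same degree as $p$ and all its zeros lie in the open lower half-plane. By the maximum principle, $|q|\ge\max(1,|p|)$ in the upper half-plane. There $\log|q|$ is therefore harmonic and nonnegative, and $\log|q(i)|\ge\ell_n$. Harnack's inequality gives $\log|q(t+i)|\ge\ell_n/(4+t^2)$. Since $\int|q|^2d\mu=2$, we have $|q|^2\le2K_n$, which proves (8). □

**Theorem 3.2** *Assume (A). Then $\log K_n(z)/\log K_n(i)\to M(z)$ locally uniformly on $\mathbb C\setminus\mathbb R$. Moreover, both measures*

$$\sigma_n=\frac1{\ell_n}\sum_{j=0}^n\delta_{x_j}\qquad\text{and}\qquad \rho_n(dx)=\frac{K_n(x)}{\ell_n}\,\mu(dx)$$

*converge vaguely to $\omega(x)\,dx$.*

*Proof.* Put

$$u_n(z)=\frac{\log K_n(z)}{2\ell_n}\ge0,\qquad v_n(z)=1+\int\log\frac{|z-t|}{|i-t|}\,\sigma_n(dt).$$

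*Step 1. Comparison of $u_n$ and $v_n$.* The polynomials $p_{n+1}(z)/(z-x_j)$ are pairwise orthogonal, because $G_n\in\mathcal M_n$. Thus $K_n(z)=|p_{n+1}(z)|^2\sum_jc_j|z-x_j|^{-2}$ with $c_j>0$. It follows that $\exp(2\ell_n(u_n-v_n))$ is a weighted average of the numbers $|i-x_j|^2/|z-x_j|^2$. Therefore

$$-\log(1+|z-i|)\le\ell_n\big(u_n(z)-v_n(z)\big)\le\log\Big(1+\frac{|z-i|}{|\mathrm{Im}\,z|}\Big),\tag{9}$$

the left inequality being valid on all of $\mathbb C$. In particular $u_n-v_n\to0$ and $v_n\ge-o(1)$, locally uniformly off $\mathbb R$.

*Step 2. Compactness.* Let $A_n=\int(1+t^2)^{-1}d\sigma_n$ and $B_n=\int t(1+t^2)^{-1}d\sigma_n$. From $\log s\le s-1$ we get

$$v_n(z)\le1+\tfrac12(|z|^2-1)A_n-B_n\,\mathrm{Re}\,z .$$

The choice $z=i/2$ shows that $A_n$ is bounded. The choices $z=i\pm1$ then show that $B_n$ is bounded. So the subharmonic functions $v_n$ are locally uniformly bounded above, and $v_n(i)=1$.

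By [14], Theorem 3.2.12, every subsequence has a further subsequence that converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $v$. The convergence is locally uniform off $\mathbb R$, where the $v_n$ are harmonic. The limit is symmetric, $v(i)=1$, and $v\ge0$ off $\mathbb R$, hence everywhere by upper semicontinuity. Since $\Delta v_n=2\pi\sigma_n$ and $\sigma_n$ gives mass at most $1/\ell_n$ to each component of $\mathbb R\setminus S$, the function $v$ is harmonic off $S$.

*Step 3. The limit vanishes on $S$.* Let $J\subset S$ be a compact interval. Taking imaginary parts in (7) at $z=i$ gives

$$\int\frac{K_n(s)}{1+s^2}\,\mu(ds)\le\ell_nA_n+2\le C\ell_n.\tag{10}$$

Hence $\mu(J\cap\{u_n>\varepsilon\})\le C\ell_ne^{-2\varepsilon\ell_n}\to0$ for every $\varepsilon>0$. As $f>0$ almost everywhere, $u_n\to0$ in Lebesgue measure on $J$. By (9), the same is true of $v_n^+$.

For $0<y\le1$,

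$$0\le v_n(x+iy)-v_n(x)=\frac12\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)\sigma_n(dt).$$

The integral of this logarithm over $x\in J$ is at most $2\pi y$, and also at most $|J|y^2/\mathrm{dist}(t,J)^2$. So it is at most $Cy/(1+t^2)$, and

$$\int_J\min\big(v_n(x+iy),1\big)\,dx\le\int_J\min\big(v_n^+(x),1\big)\,dx+CyA_n .$$

In the limit, $\int_J\min(v(x+iy),1)\,dx\le Cy$. Thus $v$, which is bounded and harmonic in the half-disc over $J$, has boundary values $0$ almost everywhere on $J$. It therefore tends to $0$ at each interior point of $J$, from above and, by symmetry, from below. The sub-mean inequality gives $v=0$ on $S^\circ$.

A segment is not thin at its endpoints ([22], Theorem 3.8.3), so $v=0$ on $S$. Being nonnegative and upper semicontinuous, $v$ is continuous at the points of $S$. By the minimum principle it is positive off $S$. Hence $v=M$.

*Step 4. Conclusion.* The limit does not depend on the subsequence. So $u_n\to M$ locally uniformly off $\mathbb R$, and $\sigma_n=\Delta v_n/2\pi\to\omega\,dx$ vaguely.

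By (10), the measures $(1+s^2)^{-1}(\rho_n-\sigma_n)(ds)$ have bounded total variation. By (7), their integrals against $(1+s^2)/|s-z|^2$ tend to $0$ whenever $\mathrm{Im}\,z>0$. After a Cayley transform these functions are multiples of the Poisson kernels of the disc, so they span a dense subspace of $C(\mathbb R\cup\{\infty\})$. Hence $\rho_n-\sigma_n\to0$ vaguely. □

The next lemma says that, near a point $x$, the first $2n$ moments determine all frequencies below $2\pi\omega(x)\ell_n$.

**Lemma 3.3** *Assume (A). Let $J\subset S^\circ$ be a compact interval and $0<b<\pi\min_J\omega$. There is $\varepsilon>0$ such that the following holds for all large $n$. If $x\in J$, $\nu\in\mathcal M_n$ and $\psi$ is entire with $|\psi(z)|\le e^{2b\ell_n|\mathrm{Im}\,z|}$, then $g(s)=\psi(s)e^{-\ell_n(s-x)^2}$ satisfies*

$$\Big|\int g\,d(\nu-\mu)\Big|+\Big|\int g\,(F_\nu-F_\mu)\,ds\Big|\le e^{-\varepsilon\ell_n}.$$

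*Proof.* Choose $b'>b$ and $\delta>0$ such that the closed $\delta$-neighbourhood $J_\delta$ of $J$ lies in $S^\circ$ and $\pi\omega>b'$ on it. By (2), we can fix $y\in(0,1]$ so small that

$$M(t+iy)>b'y\quad(t\in J_\delta),\qquad y<b'-b,\qquad 2by+y^2<\delta^2/2 .$$

By Theorem 3.2, $K_n(t\pm iy)\ge e^{2b'y\ell_n}$ on $J_\delta$ for large $n$. By (5) and (6), the transforms $\hat\eta(t\pm iy)$ and $\hat D(t\pm iy)$ are bounded by $C\ell_ne^{-2b'y\ell_n}$ for $t\in J_\delta$, and by $C$ for all $t$. Also

$$|g(t\pm iy)|\le\exp\big(\ell_n[\,2by+y^2-(t-x)^2\,]\big).$$

The integrand in (4) is thus at most $C\ell_ne^{-(b'-b)y\ell_n}$ when $|t-x|\le\delta$, and at most $Ce^{-\ell_n(t-x)^2/2}$ otherwise. Both contributions are exponentially small in $\ell_n$. □

To turn such estimates into bounds on $\lambda_n$, we use Proposition 2.1(c). If $g\ge0$ on $\mathbb R$, $g(x)\ge1$ and $p_n(x)\ne0$, then

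$$\lambda_n(x)\le\int g\,d\mu+\sup_{\nu\in\mathcal M_n}\Big|\int g\,d(\nu-\mu)\Big|.\tag{11}$$

**Theorem 3.4** *Assume (A). The limit relation*

$$\ell_n\,\omega(x)\,\lambda_n(x)\longrightarrow f(x)\tag{12}$$

*holds*

(a) *in Lebesgue measure on each compact subinterval of $S^\circ$;*

(b) *almost everywhere on each open interval $I\subset S$ on which $\log f$ is integrable;*

(c) *at each point near which $\mu$ is absolutely continuous with a continuous positive density.*

*Proof. Step 1. Upper bound.* Let $J$ and $b$ be as in Lemma 3.3, and apply the lemma and (11) with $\psi(s)=k_{b\ell_n}(s-x)$. Writing $\Phi_n=(b\ell_n/\pi)k_{b\ell_n}$ for the Fejér kernel, we obtain

$$\ell_n\lambda_n(x)\le\frac\pi b\,(\Phi_n*\mu)(x)+\ell_ne^{-\varepsilon\ell_n},\qquad x\in J.\tag{13}$$

The zeros of $p_n$ are included by continuity. By the Fejér–Lebesgue theorem, $\Phi_n*\mu\to f$ almost everywhere, and also at the points described in (c). Shrink $J$ to such a point $x$ and let $b\uparrow\pi\omega(x)$. This gives

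$$\limsup_{n}\ell_n\omega(x)\lambda_n(x)\le f(x).\tag{14}$$

*Step 2. Convergence in measure.* We argue as in [26]. Put $h_n=fK_n/\ell_n$. By (14), $\liminf h_n\ge\omega$ almost everywhere on $J$, so $\int_J(\omega-h_n)^+\to0$. By Theorem 3.2, $\limsup\int_Jh_n\le\int_J\omega$. Hence $h_n\to\omega$ in $L^1(J)$, which implies (a).

*Step 3. Pointwise lower bound.* Let $x\in I$ be such that $0<f(x)<\infty$ and Proposition 2.2 holds at $x$ for $\mu|_J$, for every compact interval $J\subset I$ with rational endpoints and $x\in J^\circ$. Almost every $x\in I$ qualifies. So does each point in (c), with $I$ a small neighbourhood of it.

Fix $\theta>1$ and choose $s>0$ with $\sinh s<\theta s$. By (2), we can take such an interval $J=[m-r,m+r]$ so short, and so nearly centred at $x$, that

$$\sqrt{r^2-(x-m)^2}\ge\frac r\theta,\qquad M(t+ir\sinh s)<\theta\pi\omega(x)rs\quad\text{for }|t-m|\le r\cosh s .$$

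Let $\mathcal E$ be the ellipse with foci $m\pm r$ and semi-axes $r\cosh s$ and $r\sinh s$. Let $p$ be extremal at $x$. By Theorem 3.2 and the monotonicity of $K_n$ in $|\mathrm{Im}\,z|$, for large $n$

$$\max_{\mathcal E}|p|\le\max_{\mathcal E}K_n^{1/2}\le\exp\big(\theta\pi\omega(x)rs\,\ell_n\big).$$

Put $N=\lceil\theta^2\pi\omega(x)r\ell_n\rceil$. By Bernstein's theorem on the approximation of analytic functions ([5], Chapter 7), some polynomial $P$ of degree at most $N$ satisfies

$$\max_J|p-P|\le\frac{2e^{-Ns}}{e^s-1}\max_{\mathcal E}|p|\longrightarrow0 .$$

Then $\int_J|P|^2d\mu\le1+o(1)$, and so

$$K_n(x)^{1/2}=|p(x)|\le(1+o(1))\,K_N(\mu|_J;x)^{1/2}+o(1).$$

Proposition 2.2 now yields $\limsup K_n(x)/\ell_n\le\theta^3\omega(x)/f(x)$. Letting $\theta\downarrow1$ and using (14) proves (b) and (c). □

**Remark 3.5** Condition (A) holds, for example, for every measurable density with $0<f(x)\le Ce^{-\varepsilon|x|}$ on $\mathbb R$, however wildly it oscillates. For all these laws the zeros of $p_{n+1}$ become uniformly distributed on bounded intervals, with density $\ell_n/\pi$. Where (12) holds pointwise, it also identifies the scale $\lambda_n(x)/f(x)$ in the universality theorem of [9] as $1/(\ell_n\omega(x))$.

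## 4 Moment-based approximations: an inversion formula

To pass from local to global convergence, we must bound $\lambda_n$ near infinity and near the endpoints of $S$.

**Lemma 4.1** *Let $\mu$ be determinate, $A\subset\mathbb R$ a Borel set, $0<\delta\le1$, and $A_\delta$ the closed $\delta$-neighbourhood of $A$. Then, with an absolute constant $C$,*

$$\limsup_n\ell_n\int_A\lambda_n\,dx\le C\int_{A_\delta}(1+s^2)\,\mu(ds).$$

*Proof.* For $n\ge3$, (1) gives $\lambda_n(x)\le x^{-6}\int s^6d\mu$. So the set $|x|>\ell_n^{1/3}$ contributes $O(\ell_n^{-5/3})$ to the integral.

For $|x|\le\ell_n^{1/3}$ put

$$\tau=\tau(x)=\frac{\ell_n}{24(1+x^2)},\qquad g(s)=k_\tau(s-x)e^{-\tau(s-x)^2}.$$

For large $n$ we have $\tau\ge\ell_n^{1/3}/48$. Also $|g(t\pm i)|\le e^{3\tau-\tau(t-x)^2}$. If $|t-x|\le2$, then $4+t^2\le12(1+x^2)$, so $2K_n(t\pm i)\ge e^{4\tau}$ by (8). If $|t-x|>2$, then $|g(t\pm i)|\le e^{-\tau(t-x)^2/4}$. By (4) and (5), the supremum in (11) is at most $Ce^{-\tau}$. Hence, for almost every such $x$,

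$$\lambda_n(x)\le\int_{|s-x|\le\delta}\min\big(1,(\tau(x)|s-x|)^{-2}\big)\,\mu(ds)+Ce^{-\tau(x)\delta^2}.$$

The integral of the last term over $|x|\le\ell_n^{1/3}$ is $o(1/\ell_n)$. In the first term $\tau(x)\ge\tau(s)/3$. For fixed $s$, its integrand therefore has integral at most $12/\tau(s)$ over $x\in A$, and vanishes on $A$ unless $s\in A_\delta$. □

**Lemma 4.2** *Let $\mu$ be determinate with $S\subset[0,\infty)$, and let $0<\delta\le1$. Then, with an absolute constant $C$,*

$$\limsup_n\ell_n\int_0^\delta x^{-1/2}\lambda_n(x)\,dx\le C\mu([0,4\delta]).$$

*Proof.* Let $x=\xi^2$ with $0\le\xi\le1$, and put $\tau=\ell_n/200$. The function

$$h(s)=k_\tau(\sqrt s-\xi)+k_\tau(\sqrt s+\xi)$$

is entire and real on $\mathbb R$. It satisfies $h(x)\ge1$ and $|h(z)|\le2\exp(2\tau|z|^{1/2})$. Take $g(s)=h(s)^2e^{-\tau(s-x)^2}$. With $u=|t-x|$,

$$|g(t\pm i)|\le4\exp\big(\tau[\,4\sqrt{u+2}+1-u^2\,]\big).$$

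For $u\ge4$ the bracket is at most $-u^2/4$. For $u\le4$ it is at most $11$, while $2K_n(t\pm i)\ge e^{2\ell_n/29}\ge e^{12\tau}$ by (8). So the supremum in (11) is at most $Ce^{-\tau}$, and for almost every $\xi$

$$\lambda_n(\xi^2)\le4\int_{[0,\infty)}\min\big(1,(\tau|\sqrt s-\xi|)^{-2}\big)\,\mu(ds)+Ce^{-\tau}.$$

Integrate over $0\le\xi\le\sqrt\delta$. The points $s\le4\delta$ contribute at most $16\mu([0,4\delta])/\tau$, and the others $O(\tau^{-2})$. Since $x^{-1/2}dx=2\,d\xi$, the lemma follows. □

**Theorem 4.3** *Let $\mu$ be determinate and absolutely continuous. Suppose that its support $S$ is an interval and that $f>0$ almost everywhere on $S$. With $w$ as in (3), define the probability densities*

$$f_n(x)=\frac{w(x)\lambda_n(x)}{\int_Sw\lambda_n},\qquad x\in S^\circ,\quad n\ge1.\tag{15}$$

*Then $\int_S|f_n-f|\to0$, and $f_n(x)\to f(x)$ wherever (12) holds. Moreover, with $f/\omega$ set to $0$ outside $S^\circ$,*

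$$\ell_n\lambda_n\longrightarrow f/\omega\quad\text{in }L^1(\mathbb R).\tag{16}$$

*Proof.* Let $J\subset S^\circ$ be a compact interval. Since $\Phi_n*f\to f$ in $L^1$, (13) shows that the functions $\ell_n\lambda_n$ are uniformly integrable on $J$. By Theorem 3.4(a), they converge to $f/\omega$ in $L^1(J)$.

By Lemma 4.1, $\limsup\ell_n\int_{\mathbb R\setminus J}\lambda_n$ tends to $0$ as $J$ increases to $S^\circ$. The function $f/\omega$ is integrable, because $1/\omega(x)=O(1+|x|)$ on $S^\circ$. This proves (16).

Next, $\omega$ is bounded away from the finite endpoints $e$, and is $O(|x-e|^{-1/2})$ near them. Lemma 4.2 applies at each endpoint after a translation and, if needed, a reflection. By Theorem 3.2, these change $\ell_n$ only by an asymptotically constant factor. So $\limsup\ell_n\int_{S\setminus J}\omega\lambda_n$ also tends to $0$ as $J$ increases to $S^\circ$, and $\ell_n\omega\lambda_n\to f$ in $L^1(S)$.

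In particular $\ell_n\int_S\omega\lambda_n\to1$. Since $f_n=\omega\lambda_n/\int_S\omega\lambda_n$, the assertions about $f_n$ follow. □

**Remark 4.4** The density $f_n$ is positive, exists for every $n\ge1$, and involves no tuning parameter. It needs only the endpoints of $S$ and the inverse of $H_n$. Determinacy is the natural limit of any such formula, since laws with the same moments have the same $\lambda_n$.

## 5 Moment-based approximations: the worst-case error

We now consider all approximations that reproduce the first $2n$ moments. Their error is measured by the Wasserstein distance $W_1(\mu,\nu)=\int|F_\nu-F_\mu|\,dx$. The upper bound below is a localized form of the Bohr–Favard inequality.

**Theorem 5.1** *Under the assumptions of Theorem 4.3,*

$$\sup_{\nu\in\mathcal M_n}W_1(\mu,\nu)\ \sim\ W_1(\mu,G_n)\ \sim\ \frac14\int_{\mathbb R}\lambda_n\,dx\ \sim\ \frac1{2\log K_n(i)}\int_S\frac f\omega\,dx .$$

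*Proof.* The last equivalence follows from (16). Since $G_n\in\mathcal M_n$, it suffices to bound $W_1(\mu,G_n)$ from below and the supremum from above.

*Step 1. Lower bound.* Let $d_n(s)$ be the distance from $s$ to the zeros of $p_{n+1}$. It is a 1-Lipschitz function that vanishes on the support of $G_n$, so $W_1(\mu,G_n)\ge\int d_nf\,ds$.

Fix a compact interval $J\subset S^\circ$ and put $R=1/\min_J\omega$. Let $d$ be any weak-$*$ limit point of $\min(\ell_nd_n,R)$ in $L^\infty(J)$. If a subinterval $J'$ contains $N$ zeros, the set $\{s\in J':\ell_nd_n(s)<u\}$ has length at most $2u(N+2)/\ell_n$. By Theorem 3.2, $N/\ell_n\to\int_{J'}\omega$. Hence

$$\int_{J'}d\ \ge\int_0^R\Big(|J'|-2u\int_{J'}\omega\Big)^+du=\frac{|J'|^2}{4\int_{J'}\omega}.$$

By Lebesgue's differentiation theorem, $d\ge1/(4\omega)$ almost everywhere on $J$. Letting $J$ increase to $S^\circ$, we get $\liminf\ell_nW_1(\mu,G_n)\ge\frac14\int_Sf/\omega$.

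*Step 2. Local upper bound.* Let $J$ and $b$ be as in Lemma 3.3. Put

$$T=2b\ell_n,\qquad \gamma(s)=\sqrt{\ell_n/\pi}\;e^{-\ell_ns^2},\qquad \gamma_x=\gamma(\cdot-x),\qquad D=F_\nu-F_\mu .$$

We claim that, uniformly in $\nu\in\mathcal M_n$,

$$\int_J(\gamma*|D|)\,dx\le\frac\pi{2T}\big(\mu(J)+o(1)\big).\tag{17}$$

There is an odd entire function $U$ of exponential type $1$, real and bounded on $\mathbb R$, with $\int|\mathrm{sgn}-U|=\pi$. It is the best $L^1$ approximation of this type to the sign function; see [31]. Let $\kappa=(\mathrm{sgn}-U)/2$ and $\kappa_T(s)=\kappa(Ts)$. Then $\kappa_T$ is odd and $\|\kappa_T\|_1=\pi/(2T)$. Its derivative is $\delta_0-\psi_T$, where $\psi_T(z)=\frac T2U'(Tz)$ satisfies $|\psi_T(z)|\le CTe^{T|\mathrm{Im}\,z|}$.

The derivative of $\gamma_xD$ is the measure $\gamma_x\nu+(\gamma_x'D-\gamma_xf)\,ds$. Therefore, almost everywhere,

$$\gamma_xD=\kappa_T*(\gamma_x\nu)+\kappa_T*(\gamma_x'D)-\kappa_T*(\gamma_xf)+\psi_T*(\gamma_xD).$$

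For $x\in J$, Lemma 3.3 shows that the last term is uniformly $O(\ell_n^{3/2}e^{-\varepsilon\ell_n})$. We integrate absolute values over $|s-x|\le1$, noting that the integral of $\gamma_x|D|$ outside this interval is at most $e^{-\ell_n}$. Since $|D|\le\lambda_n$, we obtain

$$(\gamma*|D|)(x)\le\frac\pi{2T}\Big[(\gamma*\nu)(x)+(|\gamma'|*\lambda_n)(x)\Big]+\|\kappa_T*(\gamma_xf)\|_1+o(1/T).$$

Now integrate over $x\in J$. Lemma 3.3 with $\psi=1$ gives

$$\int_J\gamma*\nu=\int_J\gamma*f+o(1)=\mu(J)+o(1).$$

By (16), $\int|\gamma'|*\lambda_n=\|\gamma'\|_1\|\lambda_n\|_1=O(\ell_n^{-1/2})$. Finally, since $\int\kappa=0$,

$$\int_{\mathbb R}\|\kappa_T*(\gamma_xf)\|_1\,dx\le\frac1T\int|\kappa(u)|\Big(\|f(\cdot-u/T)-f\|_1+\|\gamma(\cdot-u/T)-\gamma\|_1\Big)du .$$

The expression in parentheses is at most $4$. It tends to $0$ for each $u$, because $\sqrt{\ell_n}/T\to0$. By dominated convergence the right side is $o(1/T)$, and (17) is proved.

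*Step 3. Conclusion.* Divide a compact interval $J\subset S^\circ$ into short intervals, and apply (17) on each with $b$ close to the minimum of $\pi\omega$ there. Since $\pi/(2T)=\pi/(4b\ell_n)$ and $\omega$ is continuous,

$$\limsup_n\ \sup_{\nu\in\mathcal M_n}\ell_n\int_J\gamma*|D|\le\frac14\int_J\frac f\omega .$$

On the complement of $J$, (16) gives

$$\ell_n\int_{\mathbb R\setminus J}\gamma*|D|\le\int_{\mathbb R\setminus J}\gamma*(\ell_n\lambda_n)\longrightarrow\int_{S\setminus J}\frac f\omega .$$

As $W_1(\mu,\nu)=\int_{\mathbb R}\gamma*|D|$, letting $J$ increase to $S^\circ$ completes the proof. □

**Remark 5.2** The measure $G_n$ is the discrete moment-matching approximation described in Section 6 of [11], with $n+1$ atoms. In the distance $W_1$ it is asymptotically the worst member of $\mathcal M_n$. Since it is carried by $S$, knowledge of the support does not reduce the leading term of the worst-case error.

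## 6 Moment-based approximations of $\mathcal L(\Gamma_\alpha)$ and $\mathcal L(V_\alpha)$

Let $P_\alpha$ be a Dirichlet process with parameter $\alpha=c\,\alpha_0$, where $c>0$ and $\alpha_0$ is a non-degenerate probability measure on $\mathbb R$ with all moments finite. Put

$$\Gamma_\alpha=\int x\,P_\alpha(dx),\qquad V_\alpha=\int(x-\Gamma_\alpha)^2P_\alpha(dx).$$

Both variables are absolutely continuous and have all moments finite; see [11]. The support of $\Gamma_\alpha$ is the closed convex hull of that of $\alpha$; see [19]. By [11], Theorem 3.5, the support of $V_\alpha$ is $[0,d^2/4]$ if the support of $\alpha$ has finite diameter $d$, and $[0,\infty)$ otherwise. It remains to check positivity.

**Lemma 6.1** *The densities of $\Gamma_\alpha$ and $V_\alpha$ are essentially bounded below by a positive constant on each compact interval in the interior of their supports.*

*Proof.* By [25], $P_\alpha$ has the law of $B\delta_Z+(1-B)P'$, where $B\sim beta(1,c)$, $Z\sim\alpha_0$ and the copy $P'$ of $P_\alpha$ are independent. Let $\Gamma'$ and $V'$ be the mean and variance of $P'$. Each functional has the law of $\phi(B)$, where, respectively,

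$$\phi(s)=(1-s)\Gamma'+sZ,\qquad \phi(s)=(1-s)V'+s(1-s)(Z-\Gamma')^2 .$$

Let $[u_1,u_2]$ lie in the interior of the support. In both cases the event $\{\phi(0)>u_2,\ \phi(1)<u_1\}$ has positive probability. So there are constants $s_0<1$ and $\Lambda<\infty$ for which

$$A=\Big\{\phi([0,s_0])\supset[u_1,u_2],\ \max_{[0,1]}|\phi'|\le\Lambda\Big\}$$

has positive probability. On $A$, the preimage in $[0,s_0]$ of a Borel set $E\subset[u_1,u_2]$ has length at least $|E|/\Lambda$. Since $B$ is independent of $\phi$, the density of $\phi(B)$ is, almost everywhere on $[u_1,u_2]$, at least

$$\frac{\mathsf P(A)}\Lambda\,\min_{0\le s\le s_0}c(1-s)^{c-1}.\tag{18}$$

This number is positive. □

**Theorem 6.2** *Let $\mu$ be the law of $\Gamma_\alpha$ or of $V_\alpha$, and suppose that it is determinate. Then the densities (15) converge to the density of $\mu$ in $L^1$ and almost everywhere, and Theorem 5.1 holds for $\mu$. In particular, if $\mu=\mathcal L(V_\alpha)$ and $\alpha$ has unbounded support,*

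$$f_{V_\alpha}(v)=\lim_n\frac{v^{-1/2}\lambda_n(v)}{\int_0^\infty u^{-1/2}\lambda_n(u)\,du},\qquad \sup_{\nu\in\mathcal M_n}W_1(\mu,\nu)\sim\frac{\pi\,\mathsf E\sqrt{V_\alpha}}{\sqrt2\,\log K_n(i)} .$$

*Proof.* By Lemma 6.1, $f>0$ almost everywhere on $S$. The same lemma and the inequality $\log f\le f$ show that $\log f$ is locally integrable on $S^\circ$. Now apply Theorems 3.4(b), 4.3 and 5.1. □

**Remark 6.3** Both laws are determinate if $Z\sim\alpha_0$ satisfies Carleman's condition $\sum_k(\mathsf EZ^{2k})^{-1/(2k)}=\infty$, and in particular if $\mathsf Ee^{\varepsilon|Z|}<\infty$ for some $\varepsilon>0$. Indeed, Jensen's inequality gives $\mathsf E\Gamma_\alpha^{2k}\le\mathsf EZ^{2k}$ and $\mathsf EV_\alpha^k\le\mathsf EZ^{2k}$, so Carleman's criteria on the line and on the half-line apply. For a law on $[0,\infty)$ with no atom at $0$, determinacy on the half-line and on the line coincide ([24], Chapter 8). The condition on $Z$ is unaffected by adding finitely many atoms to $\alpha$, so it also covers every posterior distribution.

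## 7 Examples

The number $\ell_n$ is computed from the moments, so the previous results can be used without knowing its growth. For regular weights, quantities of this kind are estimated in [15]. Here we find its exact growth in the two examples of [11] that have unbounded support.

**Example 7.1** For each $c>0$ there is a parameter $\alpha$ of total mass $c$ with $V_\alpha\sim gamma(c,1)$; see [11], Example 7.3. The $p_k$ are Laguerre polynomials, and Perron's formula ([28], Theorem 8.22.3) gives $\ell_n\sim\sqrt{2n}$. Then (12) becomes the classical relation $\lambda_n(v)\sim\pi\sqrt{v/n}\,f(v)$, and Theorem 5.1 gives

$$\sup_{\nu\in\mathcal M_n}W_1(\mu,\nu)\sim\frac{\pi\,\Gamma(c+\frac12)}{4\,\Gamma(c)\sqrt n}.$$

**Example 7.2** Let $\alpha$ be the standard exponential distribution plus finitely many unit atoms in $(0,\infty)$. This is the posterior parameter for the lifetime data in [11], Example 7.4, where no explicit density is available. By Remark 6.3, $\mu=\mathcal L(V_\alpha)$ is determinate. We show that

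$$\ell_n\sim\frac{\sqrt2}\pi\log n.\tag{19}$$

Consequently, whatever the data,

$$\lambda_n(v)\sim\frac{\pi^2\sqrt v\,f_{V_\alpha}(v)}{\log n}\quad\text{for almost every }v>0,\qquad \sup_{\nu\in\mathcal M_n}W_1(\mu,\nu)\sim\frac{\pi^2\,\mathsf E\sqrt{V_\alpha}}{4\log n}.$$

*A reference weight.* The Meixner–Pollaczek polynomials defined by $\sum_kQ_k(x)t^k=(1+t^2)^{-1/2}e^{x\arctan t}$ are orthonormal for the density $1/(2\cosh(\pi x/2))$. For fixed $x$ with $\mathrm{Im}\,x>0$, Darboux's method shows that $|Q_k(x)|$ is asymptotic to a positive multiple of $k^{(\mathrm{Im}\,x-1)/2}$. For $a>0$, the polynomials $Q_{2k+1}(2a\sqrt v/\pi)/\sqrt v$ are then orthonormal for

$$w_a(v)=\frac{a\sqrt v}{\pi\cosh(a\sqrt v)},\qquad v>0.$$

The kernel $K_n^a$ of this weight therefore satisfies

$$\tfrac12\log K_n^a(z)\sim\frac a{\pi\sqrt2}\,M(z)\log n,\qquad z\notin\mathbb R,\tag{20}$$

where $M$ is the Martin function of $[0,\infty)$.

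*Upper bound.* In the notation of Lemma 6.1, choose $m$ with $\mathsf P(V'<1,\ \Gamma'\le m)>0$. For $t>1$, add the requirement $m+2\sqrt t<Z<m+2\sqrt t+1$. The resulting event has probability at least $e^{-2\sqrt t}/C$. On it, $\phi(0)<1$, $\phi(1/2)\ge t$ and $|\phi'|\le Ct$. By (18) with $s_0=1/2$, we have $f_{V_\alpha}\ge e^{-2\sqrt t}/(Ct)$ almost everywhere on $[1,t]$.

For $a>2$ it follows that $w_a(v-1)\le Cf_{V_\alpha}(v)$ for almost every $v>1$, so $K_n(z)\le CK_n^a(z-1)$. By Theorem 3.2 and (20),

$$\limsup_n\frac{\ell_n}{\log n}\le\frac a{\pi\sqrt2}\,\frac{M(z-1)}{M(z)} .$$

Let $z\to i\infty$ and $a\downarrow2$.

*Lower bound.* The moment identity of Cifarelli and Melilli ([4]; formula (4) in [11]) reads

$$\mathsf EV_\alpha^k=\frac{(c)_k}{4^k(1/2)_k}\,\mathsf E(X-Y)^{2k},$$

where $X,Y$ are independent copies of $\Gamma_\alpha$ and $(\cdot)_k$ is the rising factorial. Here $X,Y\ge0$, so $\mathsf E(X-Y)^{2k}\le2\,\mathsf EZ^{2k}\le C(2k)!$. Hence $\mathsf E\cosh(a\sqrt{V_\alpha})<\infty$ for $a<2$.

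Let $p$ be extremal at $i$ for $K_{n-1}^a$, and put $P(z)=\int_0^zp$. By the Cauchy–Schwarz inequality, $|P(v)|^2\le\int_0^vw_a^{-1}\le C\sinh(a\sqrt v)$ for $v>0$. So $\int|P|^2d\mu\le C$, and $|P|^2\le CK_n$ on $\mathbb C$. For fixed $0<r<1$, Cauchy's estimate for $P'(i)$ gives

$$K_{n-1}^a(i)\le Cr^{-2}\max_{|z-i|=r}K_n(z).$$

Apply Theorem 3.2 and (20), then let $r\downarrow0$ and $a\uparrow2$. This proves (19).

## 8 Concluding remarks

Consider a determinate law whose density is positive almost everywhere on an interval support. The uncertainty left by its first $2n$ moments splits asymptotically into three factors: the density, a function of the support alone, and the number $1/\log K_n(i)$. Only the last depends on $n$, and it disappears on normalization. This is why the inversion formula needs no information on the tails.

The results are asymptotic for a fixed law. We give no rate for $\int|f_n-f|$, and the inversion of large Hankel matrices requires exact or high-precision arithmetic. Theorem 5.1 describes the worst law with the given moments, and a particular smooth approximation may be much closer to the target. Example 7.2 shows how weak the guarantee from moment matching alone can be: for an exponential prior guess, halving the worst-case error requires, asymptotically, squaring the number of moments.
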